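\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Exact limits of quasi-convexity for the asymptotic MSE in regularized semi-blind estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The asymptotic mean square error (MSE) of regularized semi-blind channel estimation has the form $F(x)=\sum_{i=1}^n\frac{1+c_ix^2}{(1+d_ix)^2}$ with $c_i,d_i>0$. Kammoun, Abed-Meraim and Affes stated that every such sum is quasi-convex on $\mathbb{R}^+$. That statement fails already for $n=2$, and we replace it by three sharp results. Let $\kappa=\max d_i/\min d_i$. First, quasi-convexity is guaranteed by $n$ and $\kappa$ if and only if $(n-1)\kappa^2(\kappa-4)\le16(\kappa-1)$. Second, we find the largest possible number of local minima exactly, for any prescribed ranges of $d_i$ and $d_i/c_i$. It is governed by one cross-ratio, and its jumps $4,\,16,\,41.2\ldots$ are given by the Fekete points of the weight $1-|t|$. Third, we find in closed form the largest factor by which the value at a stationary point can exceed the global minimum, for every $\kappa$.
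\end{abstract}

\begin{IEEEkeywords}
Channel estimation, Fekete points, Local minima, Quasi-convexity, Regularization, Ridge regression
\end{IEEEkeywords}

\section{Introduction}
An estimator built from two criteria depends on the weight given to each. In semi-blind channel identification, Buchoux {\it et al.} \cite{buchoux} select this weight by a line search on the asymptotic MSE, which is essentially the function
\begin{equation}
F(x)=\sum_{i=1}^n\frac{1+c_ix^2}{(1+d_ix)^2},\qquad c_i>0,\ d_i>0.
\label{eq:F}
\end{equation}
To justify the search, Kammoun, Abed-Meraim and Affes \cite[Theorem 4]{kaa} stated that $F'$ always has a single positive zero $x_0$, with $F''(x_0)>0$. Section III gives a counterexample. An improvement of their theorem must therefore say when its conclusion holds, and what remains true otherwise.

The same function is the prediction risk of ridge regression, where multiple minima have been observed. Yilmaz and Heckel \cite{yh} explain double descent in the regularization parameter by superposed bias--variance trade-offs. Timmermans and Alvarez \cite{ta} prove that the stationary point is unique when the noise is sufficiently small. They also exhibit non-global minima, whose cost is small in their experiments. Hellton and Hjort \cite{hh} observe several minima for the error of a single prediction. For the cross-validation loss, Stephenson {\it et al.} \cite{sfub} prove quasi-convexity, under further assumptions, in an unspecified neighborhood of a flat spectrum. They ask how many local optima that loss can have and how bad these can be.

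In this paper, we answer the corresponding questions for \eqref{eq:F} exactly. We determine the range of condition numbers in which the conclusion of \cite{kaa} holds, the threshold at which each additional local minimum becomes possible, and the worst loss caused by stopping at a stationary point. We know of no published result that gives any of these quantities.

Mathematically, the counting problem resembles that of the modes of a Gaussian mixture with bounded means, whose order of growth was found in \cite{dyps,kk}. We use three classical ideas: the rule of signs for Laplace transforms \cite{ps}, duality for moment cones \cite{ks}, and Stieltjes' electrostatic description of zeros \cite{szego}. The link between $F$ and exponential polynomials already appears in \cite{kaa}. The main new steps are to show that all stationary points merge in an extremal sum, and to solve the resulting extremal problem through a hidden convexity.

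Section II recalls the estimation problem. Section III states the results and Section IV proves them, with the longer lemmas deferred to the appendices. Section V concludes.

{\bf Notation:} $Z(g)$ is the number of zeros of $g$ in $(0,\infty)$, counted with multiplicity. The superscripts $^{\mathrm T}$ and $^{\mathrm H}$ stand for transposition and conjugate transposition.

\section{The regularized semi-blind estimator}
Let ${\bf y}$ be the signal received during training, ${\bf S}$ the pilot matrix, and ${\bf Q}$ the matrix of a blind criterion computed from $p$ data symbols. The channel estimate minimizes
$$
\|{\bf y}-{\bf Sh}\|^2+\lambda p\,{\bf h}^{\mathrm H}{\bf Qh}.
$$
Let $\gamma$ be the limiting ratio of data length to training length. According to \cite{buchoux,kaa}, the asymptotic MSE is proportional to
$$
\sum_i\frac{1+\lambda^2\gamma a_{ii}}{(1+\lambda\gamma d_{ii})^2},
$$
where the $d_{ii}$ are the nonzero eigenvalues of ${\bf Q}$ and the $a_{ii}>0$ depend on the channel. This is $F(\lambda)$ with $c_i=\gamma a_{ii}$ and $d_i=\gamma d_{ii}$. Null directions of ${\bf Q}$ add a nonnegative constant, which preserves all the upper bounds below.

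Sharpness will always refer to the full class \eqref{eq:F}, which is the class of \cite[Theorem 4]{kaa}. We do not claim that every member comes from a physical channel. Every member is, however, a fixed-design ridge risk. Take unit noise variance, singular values $d_i^{-1/2}$, and coefficients $(c_i/d_i)^{1/2}$ along the singular vectors.

\section{Quasi-convexity and local minima of the mean square error}
A function on $\mathbb{R}^+$ is quasi-convex when its sublevel sets are intervals. The $i$-th term of $F$ is minimal at $b_i=d_i/c_i$, and
\begin{equation}
F'(x)=2\sum_{i=1}^n\frac{c_i(x-b_i)}{(1+d_ix)^3}.
\label{eq:dF}
\end{equation}
This is negative near $0$ and positive for large $x$. Hence $F$ has $m$ local minima exactly when $F'$ changes sign $2m-1$ times, and $F$ is quasi-convex exactly when $m=1$.

{\bf A counterexample.} The function
$$
F(x)=\frac{1+x^2}{(1+x)^2}+\frac{1+10^4x^2}{(1+100x)^2}
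$$
satisfies $F(1/100)=F(1)<3/2<202/121=F(1/10)$, so it is not quasi-convex. The proof in \cite{kaa} relies on Theorem 6 of that paper, which asserts that $\sum_i(a_ix-b_i)e^{-\alpha_ix}$ has one positive zero whenever all the parameters are positive. However, $100(x-1)e^{-2x}+(x-10)e^{-x}$ has signs $-,+,-,+$ at $x=0,2,9,10$.

Our first result gives the range in which the conclusion of \cite{kaa} is valid.

\begin{theorem}
\label{th:range}
Let $n\ge2$ and $\kappa\ge1$. If
\begin{equation}
(n-1)\kappa^2(\kappa-4)\le16(\kappa-1),
\label{eq:cubic}
\end{equation}
then every $n$-term sum \eqref{eq:F} with $\max d_i/\min d_i\le\kappa$ has a unique positive stationary point $x_0$, and $F''(x_0)>0$. If \eqref{eq:cubic} fails, some such sum is not quasi-convex.
\end{theorem}

The threshold on $\kappa$ is about $6.17$ for $n=2$ and decreases to $4$ as $n$ grows. To go past it, we need two definitions.

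\begin{definition}
Let $0<d_-\le d_+$ and $0<b_-\le b_+$. We say that $F$ lies in the \emph{box} $[d_-,d_+]\times[b_-,b_+]$ if every pair $(d_i,b_i)$ does. The \emph{cross-ratio} of the box is
\begin{equation}
K=\frac{(1+d_+b_+)(1+d_-b_-)}{(1+d_+b_-)(1+d_-b_+)}
=1+\frac{(d_+-d_-)(b_+-b_-)}{(1+d_+b_-)(1+d_-b_+)}.
\label{eq:K}
\end{equation}
\end{definition}

We have $1\le K\le\min\{d_+/d_-,\,b_+/b_-\}$. Moreover, $K\to d_+/d_-$ as $b_-\to0$ and $b_+\to\infty$.

\begin{definition}
For $m\ge1$, let $\xi=(\xi_1,\dots,\xi_m)$ maximize
\begin{equation}
\prod_{i<j}(t_j-t_i)\prod_{i=1}^m(1-|t_i|)\qquad\text{over}\quad -1<t_1<\dots<t_m<1.
\label{eq:fekete}
\end{equation}
Put $\tau_m=\xi_m$ and
$$
K_m=\left(\frac{1+\tau_m}{1-\tau_m}\right)^2,\qquad M(K)=\max\{m:K_m<K\}\quad(K>1).
$$
\end{definition}

The $\xi_i$ are weighted Fekete points \cite{st}. The logarithm of \eqref{eq:fekete} is strictly concave and tends to $-\infty$ at the boundary. So $\xi$ exists, is unique, is symmetric about $0$, and can be computed by concave maximization. Lemma \ref{lem:interlace} shows that $K_m$ increases strictly to infinity. One finds $\tau_1=0$, $\tau_2=1/3$, $\tau_3=3/5$ and, numerically, $\tau_4\approx0.7304$. Thus
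$$
K_1=1,\qquad K_2=4,\qquad K_3=16,\qquad K_4\approx41.2.
$$

\begin{theorem}
\label{th:count}
Fix a box with cross-ratio $K>1$ and an integer $N\ge1$. Consider the sums \eqref{eq:F} in this box, with any number of terms, in which the $d_i$ take at most $N$ distinct values. The largest number of local minima of such a sum is exactly
$$
\min\{N,\,M(K)\}.
$$
If the box is replaced by the single constraint $\max d_i/\min d_i\le\kappa$, where $\kappa>1$, the largest number is exactly $\min\{N,M(\kappa)\}$.
\end{theorem}

In particular, all the sums in a box are quasi-convex if and only if $K\le4$. This covers arbitrarily ill-conditioned problems, for example those with $b_+\le4b_-$. By \eqref{eq:K}, it also covers every box with $d_-b_-\ge1/3$. The MSE of Section II is therefore quasi-convex whenever
\begin{equation}
\gamma\ \ge\ \frac{\max_i(a_{ii}/d_{ii})}{3\min_id_{ii}}.
\label{eq:gamma}
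\end{equation}

The last result bounds the loss of a line search that stops at the wrong stationary point. Put $\Gamma(K)=1$ for $0<K\le4$, and
\begin{equation}
\Gamma(K)=\frac{2}{2-(2-D)^2(1+D)},\qquad D=\sqrt{\frac{K+8}{K-1}},\qquad K>4.
\label{eq:Gamma}
\end{equation}
This function is nondecreasing, because $D$ decreases from $2$ to $1$ and $(2-D)^2(1+D)$ is decreasing on $[1,2]$.

\begin{theorem}
\label{th:loss}
If $F$ lies in a box with cross-ratio $K$, every positive stationary point $x_0$ satisfies
$$
F(x_0)\le\Gamma(K)\min_{x\ge0}F(x).
$$
Over all sums with $\max d_i/\min d_i\le\kappa$ and all their local minimizers $x_0$, the supremum of $F(x_0)/\min F$ is exactly $\Gamma(\kappa)$.
\end{theorem}

For example, $\Gamma(5)\approx1.06$ and $\Gamma(10)=1+1/\sqrt2$, while $\Gamma(\kappa)\sim4\kappa/27$ as $\kappa\to\infty$.

Theorems \ref{th:range} and \ref{th:loss} are proved by reduction to functions with two poles. The proof of Theorem \ref{th:count} has the following steps.
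\begin{itemize}
\item A change of variable turns the box into an interval of poles whose endpoints have ratio $K$.
\item A zero of maximal multiplicity is possible exactly when the poles satisfy certain electrostatic inequalities.
\item Among the solutions of these inequalities, the Fekete points have the smallest spread.
\item On the shortest interval that allows $2m-1$ zeros, the zeros merge into one of maximal multiplicity.
\item Splitting this zero produces $m$ local minima on any longer interval.
\end{itemize}

\section{Analysis of the stationary points of $F$}
\subsection{Sums with a given number of terms}
We first give a criterion for fixed $d_i$. After scaling $x$, assume that $d_1=\max d_i=1$, and put
$$
w_i(x)=\frac{1+x}{1+d_ix},\qquad H(x)=\frac1x\sum_{i=1}^nd_iw_i(x)^3.
$$

\begin{lemma}
\label{lem:H}
If $H$ is nonincreasing on $(0,\infty)$, then for all $c_i>0$ the function $F'$ has one positive zero $x_0$, and $F''(x_0)>0$. Otherwise, $F$ fails to be quasi-convex for some $c_i>0$.
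\end{lemma}
\begin{IEEEproof}
By \eqref{eq:dF},
$$
\frac{(1+x)^3}{2x}F'(x)=\sum_ic_iw_i(x)^3-H(x).
$$
Suppose that $H'\le0$. If some $d_i<1$, the sum has a positive derivative. If all $d_i=1$, the sum is constant and $H=n/x$. In both cases the right side has a positive derivative, which gives the first claim.

If $H'(x^*)>0$, take $c_1=H(x^*)$. Then $c_1-H$ is positive just before $x^*$ and negative just after. When the other $c_i$ are small, $F'$ is still positive at one point and negative at a later point.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:range}]
For $k\ge1$, let $w=(1+x)/(1+x/k)$ and $H_k=(1+(n-1)w^3/k)/x$. Then $H$ is the average of $H_{1/d_2},\dots,H_{1/d_n}$, and $H_1=n/x$ decreases. For $k>1$, the variable $w$ increases from $1$ to $k$, and
$$
H_k=\frac{(k-w)(k+(n-1)w^3)}{k^2(w-1)},\qquad
\frac{dH_k}{dw}=\frac{(n-1)Q(w)-k(k-1)}{k^2(w-1)^2},
$$
where $Q(w)=-3w^4+(2k+4)w^3-3kw^2$. We have $Q(1)=1-k<0$ and $Q'(w)=-6w(w-1)(2w-k)$. So $Q<0$ on $(1,k)$ if $k\le2$. If $k>2$, its maximum there is $Q(k/2)=k^3(k-4)/16$.

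Hence $H_k$ is nonincreasing if and only if $k$ satisfies \eqref{eq:cubic}. That inequality holds on $[1,4]$, and $k^2(k-4)/(k-1)$ increases for $k\ge4$. If it holds at $\kappa$, it therefore holds at every $1/d_i$, and $H$ is nonincreasing. If it fails, take $d_2=\dots=d_n=1/\kappa$, so that $H=H_\kappa$. Lemma \ref{lem:H} concludes in both cases.
\end{IEEEproof}

\subsection{A normal form for the derivative}
If all the $b_i$ are equal, $F$ has one stationary point, and the upper bounds of Theorems \ref{th:count} and \ref{th:loss} are immediate. Otherwise, all stationary points lie in $(b_-,b_+)$. We map this interval onto $(0,\infty)$ by setting
\begin{equation}
z=\frac{x-b_-}{b_+-x},\qquad s(d)=\frac{1+db_-}{1+db_+},\qquad s_i=s(d_i).
\label{eq:z}
\end{equation}
Since $1+dx=(1+db_+)(z+s(d))/(1+z)$, equation \eqref{eq:dF} becomes $F'(x)=2(1+z)^2g(z)$, where
\begin{equation}
g(z)=\sum_i\frac{\mu_iz-\nu_i}{(z+s_i)^3}
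\label{eq:g}
\end{equation}
and
\begin{equation}
\mu_i=\frac{c_i(b_+-b_i)}{(1+d_ib_+)^3}\ge0,\qquad \nu_i=\frac{c_i(b_i-b_-)}{(1+d_ib_+)^3}\ge0.
\label{eq:munu}
\end{equation}
The $s_i$ lie in $[s(d_+),s(d_-)]$, and $s(d_-)/s(d_+)=K$. Scaling $z$ and all the $s_i$ by a common factor preserves the form \eqref{eq:g} and the signs of its coefficients.

The next lemma is a form of the classical rule of signs \cite[Part V]{ps}.

\begin{lemma}
\label{lem:signs}
Let $q\ge1$ be an integer and let the $s_i>0$ be distinct. A nontrivial real linear combination $f$ of the functions $(z+s_i)^{-q-l}$, $0\le l<k_i$, satisfies $Z(f)\le\sum_ik_i-1$. In particular, a nonzero function \eqref{eq:g} with real coefficients and $N$ distinct $s_i$ satisfies $Z(g)\le2N-1$.
\end{lemma}
\begin{IEEEproof}
We have $f(z)=\int_0^\infty e^{-z\theta}\theta^{q-1}\varphi(\theta)\,d\theta$, where $\varphi=\sum_iP_i(\theta)e^{-s_i\theta}\not\equiv0$ and $P_i$ is a polynomial of degree less than $k_i$. By Rolle's theorem and induction, $\varphi$ has at most $\sum k_i-1$ real zeros. Let $\theta_1,\dots,\theta_L$ be its positive sign changes. The operator $\prod_l(d/dz+\theta_l)$ multiplies the integrand by $\prod_l(\theta_l-\theta)$, so it maps $f$ to a function without positive zeros. By Rolle's theorem, each factor removes at most one zero. Hence $Z(f)\le L$. For the last claim, take $q=k_i=2$.
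\end{IEEEproof}

\subsection{Zeros of maximal multiplicity}
For $t=(t_1,\dots,t_m)$ with distinct entries, put $E_i(t)=\sum_{j\ne i}(t_i-t_j)^{-1}$. We call $t$ \emph{admissible} if $-1<t_1<\dots<t_m<1$ and
\begin{equation}
-\frac1{1+t_i}\le E_i(t)\le\frac1{1-t_i},\qquad i=1,\dots,m.
\label{eq:adm}
\end{equation}
The Fekete configuration is admissible. Indeed, stationarity in \eqref{eq:fekete} and symmetry give
\begin{equation}
E_i(\xi)=\frac{\operatorname{sgn}\xi_i}{1-|\xi_i|},\qquad\text{with }\operatorname{sgn}0=0.
\label{eq:equil}
\end{equation}

\begin{lemma}
\label{lem:mult}
Let $-1<t_1<\dots<t_m<1$ and $s_i=(1+t_i)/(1-t_i)$. A nonzero function \eqref{eq:g} with $\mu_i,\nu_i\ge0$ and a zero of multiplicity $2m-1$ at $z=1$ exists if and only if $t$ is admissible. If the inequalities \eqref{eq:adm} are strict, all its coefficients are positive.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:mult}.
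\end{IEEEproof}

\begin{lemma}
\label{lem:spread}
For $m\ge2$, every admissible $t$ satisfies
$$
\frac{s_m}{s_1}=\frac{(1+t_m)(1-t_1)}{(1-t_m)(1+t_1)}\ge K_m,
$$
with equality for $t=\xi$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:spread}.
\end{IEEEproof}

\begin{lemma}
\label{lem:interlace}
Let $\eta_m$ be the largest zero of the Jacobi polynomial $P_m^{(1,1)}$. Then $\tau_m\le\eta_m<\tau_{m+1}$ for $m\ge1$. Consequently, $K_m$ increases strictly to infinity.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:interlace}.
\end{IEEEproof}

\subsection{Coalescence of the zeros}
We now show that zeros in arbitrary positions need at least as wide an interval of poles as a single multiple zero. Let $\mathcal G(K)$ be the convex cone of functions
$$
g(z)=\int_{[1,K]}\frac{z\,d\mu(s)-d\nu(s)}{(z+s)^3},
$$
where $\mu$ and $\nu$ are finite nonnegative measures. For such a representation and $0<\epsilon<1$, let $g^\epsilon$ be obtained by transporting both measures by the map $s\mapsto1+(1-\epsilon)(s-1)$. If $K>1$, then $g^\epsilon\in\mathcal G(K')$ for $K'=1+(1-\epsilon)(K-1)<K$. As $\epsilon\to0$, we have $g^\epsilon\to g$ locally uniformly in the right half-plane.

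\begin{lemma}
\label{lem:merge}
Let $m\ge2$. If a nonzero $g\in\mathcal G(K)$ has $Z(g)\ge2m-1$, then $K\ge K_m$.
\end{lemma}
\begin{IEEEproof}
Let $K^*$ be the infimum of the values of $K$ for which such a $g$ exists.

\emph{Step 1: the infimum is attained.} Take a minimizing sequence, normalize $\mu+\nu$ to have mass one, and pass to weak limits along a subsequence. The limit measures define $g\in\mathcal G(K^*)$. After multiplication by $(1+z)^2$, the functions are analytic near the arc $[0,\infty]$ of the Riemann sphere, and they converge uniformly there to $G=(1+z)^2g$.

If $\nu=0$, the only zero of $G$ on this arc is a simple zero at $0$. If $\mu=0$, it is a simple zero at $\infty$. Otherwise, $G(0)<0<G(\infty)$. In every case $G\not\equiv0$, so Hurwitz's theorem gives at least $2m-1\ge3$ zeros on the arc. Thus the last case holds and $Z(g)\ge2m-1$. Lemma \ref{lem:signs} shows that $K^*>1$.

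\emph{Step 2: a supporting functional.} Let $z_1,\dots,z_\ell$ be the distinct positive zeros of $g$, with multiplicities $k_1,\dots,k_\ell$. Put $J=Z(g)-\ell$ and
$$
Tf=\big(f^{(l)}(z_j)\big)_{1\le j\le\ell,\ 0\le l\le k_j-2}\in\mathbb R^J.
$$
We claim that $T\mathcal G(K^*)\ne\mathbb R^J$. Suppose the contrary. Choose $f_0,\dots,f_J\in\mathcal G(K^*)$ whose images are the vertices of a simplex with $0$ in its interior. For small $\epsilon$, the convex hull of the $Tf_i^\epsilon$ contains a fixed ball about $0$, while $Tg^\epsilon\to0$. Hence there are $\alpha_i(\epsilon)\ge0$, tending to zero, such that
$$
\tilde g=g^\epsilon+\sum_i\alpha_i(\epsilon)f_i^\epsilon
$$
satisfies $T\tilde g=0$. If $J=0$, we simply take $\tilde g=g^\epsilon$.

By Hurwitz's theorem, $\tilde g$ has exactly $k_j$ zeros in a small disc centered at $z_j$. At least $k_j-1$ of them are at $z_j$. The remaining one is real, since nonreal zeros come in conjugate pairs. So $Z(\tilde g)\ge Z(g)$, which contradicts the minimality of $K^*$ and proves the claim.

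A convex cone other than $\mathbb R^J$ lies in a closed half-space through the origin. There is thus a nontrivial linear combination $\Lambda$ of the coordinates of $T$ with $\Lambda\ge0$ on $\mathcal G(K^*)$. By construction, $\Lambda g=0$.

\emph{Step 3: counting the support.} With $\Lambda$ acting on the variable $z$, define
$$
U(s)=\Lambda\Big[\frac z{(z+s)^3}\Big],\qquad
V(s)=-\Lambda\Big[\frac{s^3}{(z+s)^3}\Big],\qquad
W(s)=-3\Lambda\Big[\frac z{(z+s)^4}\Big].
$$
Then $U,V\ge0$ on $[1,K^*]$, and
\begin{equation}
U'=W,\qquad V'=s^2W.
\label{eq:UV}
\end{equation}
By Leibniz's rule, $W$ is a combination of the $J$ functions $(s+z_j)^{-4-l}$, $0\le l\le k_j-2$. The combination is nontrivial: since $z_j\ne0$, the highest derivative at $z_j$ that occurs in $\Lambda$ produces a term that nothing else cancels. Lemma \ref{lem:signs} gives $Z(W)\le J-1$.

The identity $0=\Lambda g=\int U\,d\mu+\int s^{-3}V\,d\nu$ shows that $\mu+\nu$ is supported on the finite set where $UV=0$. Let $s_1<\dots<s_N$ be its support. Lemma \ref{lem:signs} gives $Z(g)\le2N-1$, so $N\ge m$.

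At each $s_i$, one of the nonnegative functions $U,V$ vanishes. By \eqref{eq:UV}, for every $i<N$ the function $W$ is positive just to the right of $s_i$ and negative just to the left of $s_{i+1}$. It therefore changes sign at least $2N-3$ times. Consequently,
$$
2N-3\le Z(W)\le Z(g)-\ell-1\le2N-2-\ell.
$$
This forces $\ell=1$ and $Z(g)=2N-1$. Scale $z$ so that the only zero is at $1$. Lemmas \ref{lem:mult}, \ref{lem:spread} and \ref{lem:interlace} then give $K^*\ge s_N/s_1\ge K_N\ge K_m$.
\end{IEEEproof}

\subsection{Number of local minima}
\begin{IEEEproof}[Proof of Theorem \ref{th:count}]
Suppose that $F$ has $m\ge2$ local minima. Then \eqref{eq:g} changes sign $2m-1$ times, so $m\le N$ by Lemma \ref{lem:signs}. After scaling, $g\in\mathcal G(K)$. The sign changes persist in $g^\epsilon$ for small $\epsilon$, and Lemma \ref{lem:merge} applied to $g^\epsilon$ gives $K>K_m$. Hence $m\le M(K)$.

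Conversely, let $2\le m\le N$ and $K>K_m$. For small $\epsilon>0$, the configuration $t=(1+\epsilon)\xi$ has $s_m/s_1<K$. By \eqref{eq:equil}, it satisfies \eqref{eq:adm} strictly. Lemma \ref{lem:mult} provides a function $g$ with positive coefficients whose Taylor polynomial of degree $2m-1$ at $z=1$ is $a(z-1)^{2m-1}$, with $a\ne0$.

By Lemma \ref{lem:signs}, the linear map from the $2m$ coefficients in \eqref{eq:g} to this Taylor polynomial is injective, hence bijective. Let $g_\delta$ correspond to the polynomial $a\prod_{|l|<m}(z-1-l\delta)$, where $l$ runs over integers. As $\delta\to0$, the coefficients of $g_\delta$ tend to those of $g$, and
$$
\delta^{1-2m}g_\delta(1+\delta y)\longrightarrow a\prod_{|l|<m}(y-l).
$$
So for small $\delta>0$, the function $g_\delta$ has positive coefficients and $2m-1$ sign changes.

Scale $z$ so that all the $s_i$ lie in $[s(d_+),s(d_-)]$, and call the resulting coefficients $\mu_i,\nu_i$. Define
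$$
d_i=s^{-1}(s_i),\qquad b_i=\frac{\mu_ib_-+\nu_ib_+}{\mu_i+\nu_i},\qquad c_i=\frac{d_i}{b_i}.
$$
By \eqref{eq:munu}, $g_\delta$ is the normal form of a combination of these $m$ terms with positive weights. The sign changes survive if we replace the weights by nearby rationals. Clearing denominators and repeating terms gives a sum \eqref{eq:F} in the box, with $m$ distinct $d_i$ and $m$ local minima.

Finally, consider the constraint $\max d_i/\min d_i\le\kappa$. Every such sum lies in a box with $K\le\kappa$. If $K_m<\kappa$, then a box with $d_+/d_-=\kappa$ and a wide enough interval $[b_-,b_+]$ has $K>K_m$. This proves the last assertion.
\end{IEEEproof}

\subsection{Value at a stationary point}
Theorem \ref{th:loss} rests on the following case with two poles.

\begin{lemma}
\label{lem:two}
For $k,r>0$, let
$$
f_r(z)=\frac{z^2}{(z+1)^2}+\frac r{(z+k)^2}.
$$
Every positive stationary point $z_0$ satisfies $f_r(z_0)\le\Gamma(k)\min_{z\ge0}f_r$. For each $k>4$, the ratio $f_r(z_0)/\min f_r$ comes arbitrarily close to $\Gamma(k)$ at strict local minimizers, as $r$ varies.
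\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:two}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:loss}]
We may assume that the $b_i$ are not all equal. The numerator $1+d_ix^2/b_i$ is a convex combination of $1+d_ix^2/b_-$ and $1+d_ix^2/b_+$. Moreover,
$$
\frac{1+dx^2/b}{(1+dx)^2}=\frac1{1+db}\left[1+\frac db\Big(\frac{x-b}{1+dx}\Big)^2\right].
$$
In the variable \eqref{eq:z}, the fraction $(x-b)/(1+d_ix)$ is a constant multiple of $z/(z+s_i)$ if $b=b_-$, and of $1/(z+s_i)$ if $b=b_+$. Therefore
$$
F=C+\sum_iX_i+\sum_jY_j,\qquad X_i=\frac{\alpha_i}{(z+s_i)^2},\qquad Y_j=\frac{\beta_jz^2}{(z+s_j)^2},
$$
where $C,\alpha_i,\beta_j>0$ once zero terms are dropped.

Let $z_0$ correspond to $x_0$, and put $p_i=-X_i'(z_0)>0$ and $q_j=Y_j'(z_0)>0$. Stationarity means that $\sum p_i$ and $\sum q_j$ have a common value $S$. Hence
$$
F=C+\frac1S\sum_{i,j}(q_jX_i+p_iY_j).
$$
Each summand is stationary at $z_0$. As a function of $z/s_j$, it is a positive multiple of some $f_r$ with $k=s_i/s_j\le K$. By Lemma \ref{lem:two}, its value at $z_0$ is at most $\Gamma(K)$ times its value at a global minimizer of $F$. Summing gives the bound $\Gamma(K)$, and hence also the bound $\Gamma(\kappa)$.

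Sharpness needs proof only for $\kappa>4$. For an integer $L\ge1$, consider the sum with $L+1$ terms
$$
F_L(x)=L\,\frac{1+x^2/L}{(1+x/\kappa)^2}+\frac{1+(L\kappa^2/r)x^2}{(1+x)^2}.
$$
As $L\to\infty$, the function $rF_L/(L\kappa^2)$ converges uniformly on $[0,\infty)$ to $f_r$ with $k=\kappa$. Every strict local minimizer of $f_r$ is thus a limit of local minimizers of $F_L$, and the ratios to the global minimum converge. Lemma \ref{lem:two} completes the proof.
\end{IEEEproof}

\section{Conclusion}
A sum of the form \eqref{eq:F} need not be quasi-convex, and we have measured exactly how far it can depart from this property. Inequality \eqref{eq:cubic} gives the condition numbers that guarantee quasi-convexity for $n$ terms. A box of parameters allows $m\ge2$ local minima precisely when its cross-ratio exceeds $K_m$. The worst loss at a stationary point, for condition number $\kappa$, is the factor $\Gamma(\kappa)$.

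For semi-blind estimation, the line search of \cite{buchoux} meets no spurious minimum when $K\le4$, and in particular under \eqref{eq:gamma}. In all cases, any stationary weight gives an asymptotic MSE within the factor $\Gamma(K)$ of the optimum.

\appendices
\section{Proof of Lemma \ref{lem:mult}}
\label{app:mult}
Put $z=(1+y)/(1-y)$, $\hat\mu_i=(1-t_i)^3\mu_i$ and $\hat\nu_i=(1-t_i)^3\nu_i$. Then
$$
\frac{8g}{(1-y)^2}=\sum_i\frac{\hat\mu_i(1+y)-\hat\nu_i(1-y)}{(1-t_iy)^3}
=\sum_{k\ge0}\frac{k+1}2\,y^k\sum_i\big(A_it_i^k+B_ikt_i^{k-1}\big),
$$
where $A_i=2(\hat\mu_i-\hat\nu_i)$ and $B_i=(1+t_i)\hat\mu_i+(1-t_i)\hat\nu_i$. Thus $g$ vanishes to order at least $2m-1$ at $z=1$ if and only if
$$
\sum_i\big(A_iP(t_i)+B_iP'(t_i)\big)=0\qquad\text{for all polynomials $P$ with }\deg P\le2m-2.
$$
By Lemma \ref{lem:signs}, the order is then exactly $2m-1$ unless $g=0$.

By Hermite interpolation, the solutions $(A_i,B_i)_i$ form a one-dimensional space. Let $\omega(t)=\prod_i(t-t_i)$. The residues of $P/\omega^2$ sum to zero, so this space is spanned by $B_i=\omega'(t_i)^{-2}$ and $A_i=-2E_iB_i$. Solving for the coefficients, every solution satisfies
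$$
2\hat\mu_i=B_i\big(1-(1-t_i)E_i\big),\qquad 2\hat\nu_i=B_i\big(1+(1+t_i)E_i\big).
$$
Nonnegative coefficients give $B_i\ge0$, so only positive multiples of the spanning solution can occur. Both assertions follow.

\section{Proof of Lemma \ref{lem:spread}}
\label{app:spread}
Let $v_i=\log\frac{1+t_i}{1-t_i}$, and let $v^*$ correspond to $\xi$. We must show that $v_m-v_1\ge2v_m^*$. Let $P=\{p,\dots,m\}$ be the set of indices with $\xi_i>0$, and put $r_j=1-\xi_j$ for all $j$. A vector $h\in\mathbb R^m$ is called \emph{odd} if $h_{m+1-i}=-h_i$. We identify odd vectors with their restrictions to $P$.

\emph{Step 1: convexity and symmetrization.} Put $C_i=(1-t_i)E_i(t)-1$, and $\Phi_k=\sum_{i\ge k}C_i$ for $k\in P$. Each pair of indices in $\{k,\dots,m\}$ contributes $-1$ to this sum, so
$$
\Phi_k=\sum_{j<k\le i}\frac{1-t_i}{t_i-t_j}-\binom{m-k+2}2.
$$
For $j<i$ we have
$$
\frac{1-t_i}{t_i-t_j}=\frac{1+e^{v_j}}{e^{v_i}-e^{v_j}}=\big(e^{-v_i}+e^{v_j-v_i}\big)\sum_{l\ge0}e^{l(v_j-v_i)}.
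$$
This is a sum of exponentials of linear forms. Hence $\Phi_k$ is convex in $v$ on the region $v_1<\dots<v_m$.

Admissibility implies $\Phi_k\le0$, and it is preserved by the reflection $v_i\mapsto-v_{m+1-i}$. The odd vector $\bar v_i=(v_i-v_{m+1-i})/2$ therefore satisfies $\Phi_k(\bar v)\le0$. By \eqref{eq:equil}, $\Phi_k(v^*)=0$. Convexity now gives
\begin{equation}
\nabla\Phi_k(v^*)^{\mathrm T}(\bar v-v^*)\le0,\qquad k\in P.
\label{eq:grad}
\end{equation}
In the coordinates $t$, the tangent vector $\bar v-v^*$ becomes the odd vector $h_i=\frac12(1-\xi_i^2)(\bar v_i-v_i^*)$. It suffices to prove that $h_m\ge0$.

For odd vectors, define
$$
({\bf A}h)_i=\sum_{j\ne i}\frac{h_i-h_j}{(\xi_i-\xi_j)^2}+\frac{h_i}{r_i^2},\qquad i\in P,
$$
where $j$ runs over $\{1,\dots,m\}$. Since $E_i(\xi)=1/r_i$ on $P$, the derivative of $C_i$ at $\xi$ in the direction $h$ is $-r_i({\bf A}h)_i$. So \eqref{eq:grad} reads
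\begin{equation}
S_k:=\sum_{i\ge k}r_i({\bf A}h)_i\ge0,\qquad k\in P.
\label{eq:S}
\end{equation}
We shall write $h_m$ as a nonnegative combination of the $S_k$.

\emph{Step 2: the multipliers are nonnegative.} As a matrix indexed by $P$, ${\bf A}$ is symmetric. Its off-diagonal entries $(\xi_i+\xi_j)^{-2}-(\xi_i-\xi_j)^{-2}$ are negative. Its row sums are positive, as one sees by taking $h=1$ on $P$. Such a matrix is invertible, and its inverse has nonnegative entries.

Let $u$ be the odd vector with ${\bf A}u=e_m$, the last coordinate vector, and put $w_j=u_j/r_j$ for all $j$. Then $w_j\ge0$ for $j\ge p$, and $w_j\le0$ for $j<p$. For $i\in P$, the relation $\sum_{j\ne i}r_i/(r_i-r_j)=-1$ yields
$$
y_i:=r_i({\bf A}u)_i=\sum_{j\ne i}a_{ij}(w_i-w_j),\qquad a_{ij}=\frac{r_ir_j}{(r_i-r_j)^2}.
$$
The sequence $(y_i)_{i\in P}=(0,\dots,0,r_m)$ is nondecreasing. Also, $a_{ij}=(r_i/r_j+r_j/r_i-2)^{-1}$ decreases as $i$ moves away from $j$ on either side.

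\emph{Step 3: the multipliers are nondecreasing.} Put $\Delta_l=w_l-w_{l-1}$ for $p<l\le m$. For $i\in P$,
$$
y_i=\sum_{j<p}a_{ij}(w_p-w_j)+\sum_{l>p}T_{il}\Delta_l,\qquad
T_{il}=\begin{cases}\sum_{j<l}a_{ij},&i\ge l,\\[2pt]-\sum_{j\ge l}a_{ij},&i<l.\end{cases}
$$
The first sum is nonincreasing in $i$, because $w_p-w_j\ge0$. With $N_{kl}=T_{kl}-T_{k-1,l}$, subtracting consecutive equations gives
\begin{equation}
\sum_{l>p}N_{kl}\Delta_l\ge0,\qquad p<k\le m.
\label{eq:N}
\end{equation}
The monotonicity of $a_{ij}$ shows that $N_{kl}\le0$ for $k\ne l$. The column sums $\sum_{k>p}N_{kl}=T_{ml}-T_{pl}$ are positive.

Suppose that $I=\{l:\Delta_l<0\}$ is not empty. Then $\sum_{k\in I}N_{kl}$ is positive for $l\in I$ and nonpositive for $l\notin I$. The sum of the left sides of \eqref{eq:N} over $k\in I$ is thus negative, a contradiction. Hence all $\Delta_l\ge0$.

Finally, the symmetry of ${\bf A}$, summation by parts and \eqref{eq:S} give
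$$
h_m=\sum_{i\in P}u_i({\bf A}h)_i=\sum_{i\in P}w_ir_i({\bf A}h)_i=w_pS_p+\sum_{k>p}\Delta_kS_k\ge0.
$$

\section{Proof of Lemma \ref{lem:interlace}}
\label{app:interlace}
The polynomial $P_m^{(1,1)}$ solves $(1-t^2)y''-4ty'+m(m+3)y=0$. Its zeros are simple and symmetric, lie in $(-1,1)$, and satisfy $\eta_m\to1$ \cite{szego}. At these zeros,
\begin{equation}
E_i=\frac{y''(t_i)}{2y'(t_i)}=\frac1{1-t_i}-\frac1{1+t_i}.
\label{eq:jac}
\end{equation}
They are therefore admissible, and Lemma \ref{lem:spread} gives $\tau_m\le\eta_m$ for $m\ge2$. For $m=1$, both numbers are zero.

It remains to show that $\eta_{m-1}<\tau_m$ for $m\ge2$. Let $\zeta_1=-1$, and let $\zeta_2<\dots<\zeta_m$ be the zeros of $P_{m-1}^{(1,1)}$. By \eqref{eq:jac}, $(1-\zeta_i)E_i(\zeta)=1$ for $i\ge2$.

Suppose that $\xi_m\le\zeta_m$, and choose $i$ to maximize $(1-\xi_i)/(1-\zeta_i)$. This ratio is at least $1$ at the index $m$ and less than $1$ at the index $1$. Hence $i\ge2$, and
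$$
\frac{1-\xi_j}{1-\xi_i}\le\frac{1-\zeta_j}{1-\zeta_i}\qquad(j\ne i),
$$
strictly for $j=1$. For each $j$, both fractions lie on the same side of $1$. Since $1/(u-1)$ decreases on each side of $1$,
$$
(1-\xi_i)E_i(\xi)=\sum_{j\ne i}\Big(\frac{1-\xi_j}{1-\xi_i}-1\Big)^{-1}>(1-\zeta_i)E_i(\zeta)=1.
$$
This contradicts the admissibility of $\xi$.

\section{Proof of Lemma \ref{lem:two}}
\label{app:two}
We have
$$
f_r'(z)=\frac{2(R(z)-r)}{(z+k)^3},\qquad R(z)=\frac{z(z+k)^3}{(z+1)^3}.
$$
Here $R(0)=0$, $R(\infty)=\infty$, and $R'$ has the sign of $z^2+(4-2k)z+k$. If $k\le4$, then $R$ is strictly increasing, and the only stationary point is the global minimizer.

Let $k>4$. The quadratic has roots $0<z_-<z_+$. The function $R$ decreases between them and increases elsewhere. Put $r^*=R(z_-)$ and $f=f_{r^*}$.

\emph{Step 1: the worst case is $r=r^*$ and $z_0=z_-$.} Let $z_1$ be a global minimizer of $f_r$. The case $z_0=z_1$ is trivial. The identity $f_r(k/z)=(r/k^2)f_{k^4/r}(z)$ allows us to assume that $z_0<z_1$. Since $R$ takes the value $r$ twice, we have $r\le r^*$, and $R(z_2)=r$ for some $z_2\in[z_-,z_+]$.

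At $z_1$, the function $R-r$ passes from negative to positive, and $z_1$ is not its first zero. Hence $z_0\le z_2\le z_+<z_1$. On $[z_0,z_2]$ we have $R\ge r$, so $f_r(z_0)\le f_r(z_2)$.

For fixed $z_2<z_1$, the ratio $f_r(z_2)/f_r(z_1)$ increases with $r$, because the first term of $f_r$ increases in $z$ and the second decreases. Moreover, $f$ decreases on $[z_-,z_+]$. Therefore
$$
\frac{f_r(z_0)}{f_r(z_1)}\le\frac{f(z_2)}{f(z_1)}\le\frac{f(z_-)}{\min f}.
$$
As $r\uparrow r^*$, the solution of $R=r$ in $(0,z_-)$ is a strict local minimizer of $f_r$ that tends to $z_-$. So this bound is approached at strict local minimizers.

\emph{Step 2: evaluation of the bound.} Put
$$
u=\frac{(z+k)(z_-+1)}{(z+1)(z_-+k)},\qquad A=\frac{z_-+k}{(k-1)z_-},\qquad B=\frac{z_-+1}{k-1}.
$$
The equation $z_-^2+k=(2k-4)z_-$ gives $A+B=2$ and $AB=3/(k-1)$. The functions $z/(z+1)$ and $1/(z+k)$ are constant multiples of $1+A(1-u)$ and $1+B(1-1/u)$, respectively. Stationarity of $f$ at $u=1$ fixes the relative weights of their squares, so
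$$
\frac f{f(z_-)}=\frac B2\big(1+A(1-u)\big)^2+\frac A2\big(1+B(1-1/u)\big)^2=1+\frac{AB}2\,\phi(u),
$$
where
$$
\phi(u)=\Big(u+\frac1u-2\Big)\Big(Au+\frac Bu-2\Big),\qquad
\phi'(u)=\frac{(u-1)^2}{u^3}\big(2Au^2+(A-B)u-2B\big).
$$
The function $f$ decreases on both sides of $z_-$, so its global minimizer has $u\ne1$. At that point, $Au-B/u=e$, where $e=(B-A)/2$ and $e^2=1-AB$. It follows that
$$
Au+\frac Bu=\sqrt{e^2+4AB}=\sqrt{1+3AB}=\sqrt{\frac{k+8}{k-1}}=:D.
$$
Thus $Au=(D+e)/2$ and $B/u=(D-e)/2$, which gives
$$
AB\Big(u+\frac1u-2\Big)=D+e^2-2AB=D+2-D^2=(2-D)(1+D).
$$
We conclude that $\min f/f(z_-)=1-\frac12(2-D)^2(1+D)=1/\Gamma(k)$.

\end{document}
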